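# An upper bound theorem for minimal recession-compatible subsets of nondegenerate convex polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A\subset\mathbb R^n$ be a nonempty set containing no line, defined by $m$ convex polynomial inequalities of degree at most $\delta$ whose active gradients are linearly independent at every point of $A$. Let $d$ be the dimension of the minimal recession-compatible subset of $A$. We prove that $A$ has $O(m^{d+\varepsilon})$ active sets and cells for every $\varepsilon>0$, with a constant depending only on $n$, $\delta$ and $\varepsilon$. The exponent $d$ is optimal when $d<n$, and the independence assumption cannot be omitted. The method also gives the bound $O(m^{e+\varepsilon})$, for every $e$, on the vertices of an overlay of a fixed number of envelopes. Here the envelopes are formed from $m$ continuous semialgebraic functions on $\mathbb R^e$, of bounded complexity and with boundedly many ties. An application to error bounds is included.

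**Keywords** Recession-compatible subset · Convex polynomial · Upper bound theorem · Overlay of envelopes · Error bound

## 1 Introduction

Consider a nonempty closed convex set $A\subset\mathbb R^n$ that contains no line, with recession cone $A_\infty$. A subset $B$ of $A$ is *recession-compatible* if $A=B+A_\infty$. He and Sun [10] showed that the Pareto set

$$A_p:=\{x\in A: A\cap(x-A_\infty)=\{x\}\}$$

is recession-compatible and lies in every other such subset. They used it to localize error bounds. They also suggested studying sets given by inequalities, mentioning convex polynomials in particular. Accordingly, let

$$A=\{x\in\mathbb R^n: g_i(x)\le 0,\ i=1,\dots,m\},\tag{1}$$

where the $g_i$ are polynomials of degree at most $\delta$. The *active set* of $x\in A$ is $I(x):=\{i:g_i(x)=0\}$. A *cell* is a connected component of a set $\{x\in A:I(x)=I\}$. For a linear system, the cells are the relative interiors of the faces.

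We call (1) *nondegenerate* if the gradients $\nabla g_i(x)$, $i\in I(x)$, are linearly independent at every $x\in A$. By Sard's theorem, this holds after almost every change of the constant terms.

When the $g_i$ are convex, $A_p$ is a union of cells. The benefit of localizing a problem to $A_p$ depends on how many cells there are, which leads to the following question.

– **Question.** *Is the number of cells governed by the dimension of $A_p$ rather than by the dimension of $A$?*

For a polyhedron, $A_p$ is the union of the bounded faces. Eppstein and Löffler [7] proved that a polyhedron in general position with $\dim A_p=d$ has $O(m^d)$ bounded faces. Their argument recovers each vertex as the lowest point on an intersection of $d$ facets. For curved constraints such an intersection need not be convex or connected, and the argument breaks down.

Even special cases of the curved problem are substantial. If $A_\infty$ is a ray, then $A_p$ is an envelope. The relevant bound is then the theorem of Halperin and Sharir [9] and Sharir [19] that an envelope of $m$ algebraic functions of $e$ variables has complexity $O(m^{e+\varepsilon})$. If $A_\infty$ is an orthant of dimension $r$, then $A_p$ can be the overlay of $r$ envelopes. For overlays, the expected bound $O(m^{e+\varepsilon})$ was obtained for two envelopes with $e=2$ in [1] and with $e=3$ in [14]. The best general bound known to us is $O(m^{e+r-1+\varepsilon})$ [15].

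We answer the question affirmatively for nondegenerate convex systems. For fixed $n$ and $\delta$, the number of cells is

$$O\big(m^{\dim A_p+\varepsilon}\big)$$

for every $\varepsilon>0$ (Theorem 1). We also treat nondegenerate polynomial systems, convex or not, with $e$ nonlinear variables and $D$ variables that enter linearly with constant coefficients. These have $O(m^{e+\lfloor D/2\rfloor+\varepsilon})$ cells (Theorem 2). Up to $\varepsilon$, this contains the asymptotic form of McMullen's upper bound theorem [17] and the polynomial case of Sharir's theorem. The overlay bound, for continuous functions with boundedly many ties, follows in all dimensions (Theorem 3).

The starting point is an elementary observation. If two continuous functions each attain an envelope somewhere in a connected region, they agree somewhere in that region. Hence two algebraic functions that appear in exactly the same regions of a polynomial partition appear in few regions. Section 3 develops this into a general counting principle, after the preliminaries of Section 2. It uses partitions of constant degree together with induction, as in Solymosi and Tao [20].

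Section 4 proves the polyhedral estimate that this principle requires. It follows Kalai's idea [11] of counting faces with a Lefschetz element, and relies on a theorem of Karu [12]. Section 5 contains the main theorems and the examples showing sharpness. Section 6 gives the applications.

## 2 Notation and preliminary facts

We write $[m]=\{1,\dots,m\}$. A *complex* is a family of subsets of $[m]$ closed under taking subsets. Dimensions of semialgebraic sets have their usual meaning.

**Lemma 1** *Suppose that the $g_i$ are convex and that $A$ is nonempty and contains no line. Put $D=\dim A_\infty$ and $e=n-D$. In suitable linear coordinates $x=(u,y)\in\mathbb R^e\times\mathbb R^D$,*

$$g_i(u,y)=f_i(u)-\langle a_i,y\rangle ,\tag{2}$$

*and the cone generated by $a_1,\dots,a_m$ is pointed and $D$-dimensional. Whether a point $x\in A$ belongs to $A_p$ depends only on $I(x)$. Every bounded face of a section $A\cap\{u=\mathrm{const}\}$ lies in $A_p$.*

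*Proof* The form (2) comes from a well-known property of convex polynomials; compare [5]. For $r\in A_\infty$ and any $x$, the convex polynomial $t\mapsto g_i(x+tr)$ is nonincreasing, hence affine, and its slope does not depend on $x$ [18, Theorems 8.5 and 8.6]. Taking $y$ in the span of $A_\infty$ gives (2) and

$$A_\infty=\{(0,r):\langle a_i,r\rangle\ge0\text{ for all }i\}.$$

This cone is pointed and $D$-dimensional. Hence so is its dual in $\mathbb R^D$, which is generated by the $a_i$.

By (2), a point $x\in A$ lies outside $A_p$ exactly when some nonzero $(0,r)\in A_\infty$ satisfies $\langle a_i,r\rangle=0$ for all $i\in I(x)$. In that case, every face of the section that contains $x$ contains a half line. $\square$

**Lemma 2** *Let (1) be nondegenerate, and let $\mathcal K$ be the family of its active sets.*

(a) *$\mathcal K$ is a complex whose members have at most $n$ elements.*

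(b) *Every member of $\mathcal K$ remains an active set after any sufficiently small change of the constant terms.*

(c) *The number of cells is at most $C|\mathcal K|$, where $C$ depends only on $n$ and $\delta$.*

*Proof* Near $x\in A$, the functions $g_i$, $i\in I(x)$, are part of a smooth coordinate system. This gives (a) and (b).

For $J\in\mathcal K$, let $M_J$ be the manifold on which the $g_i$, $i\in J$, vanish and have independent gradients. For almost every $x_0$, the function $\|x-x_0\|^2$ has isolated critical points on every $M_J$. On each $M_J$ they form a semialgebraic set of bounded complexity, so their number is bounded in terms of $n$ and $\delta$.

Let $\Gamma$ be a cell with active set $I$. Let $x$ minimize $\|x-x_0\|^2$ on $\mathrm{cl}(\Gamma)$, and put $J=I(x)\supset I$. In a small coordinate box around $x$, the points with active set $I$ form a connected set, whose closure contains the part of $M_J$ in the box. This set lies in $\Gamma$. Hence $x$ is a critical point on $M_J$, and the pair $(x,I)$ determines $\Gamma$. This proves (c). $\square$

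For a family $X$ of $q$-sets, $q\ge1$, let $\partial X$ be the family of all $(q-1)$-subsets of its members. A family $\mathcal F$ of $q$-sets is *$c$-sparse* if

$$|X|\le c\,|\partial X|\quad\text{for every }X\subset\mathcal F.$$

The union of a $c_1$-sparse and a $c_2$-sparse family is $(c_1+c_2)$-sparse.

**Lemma 3** *Let $\mathcal F$ be a $c$-sparse family of $q$-sets, and let $s\ge q$. The $s$-sets that contain a member of $\mathcal F$ form a $2^sqc$-sparse family.*

*Proof* For every nonempty $Y\subset\mathcal F$, some member of $\partial Y$ lies in at most $qc$ members of $Y$. Remove these members and repeat, starting from $Y=\mathcal F$. This assigns an element $\alpha(F)\in F$ to each $F\in\mathcal F$, so that each $(q-1)$-set equals $F\setminus\{\alpha(F)\}$ for at most $qc$ sets $F$.

Let $X$ be a family of $s$-sets $R$, each containing some $F_R\in\mathcal F$. The map $R\mapsto R\setminus\{\alpha(F_R)\}$ sends $X$ into $\partial X$. Its fibres have at most $\binom{s-1}{q-1}qc$ elements. $\square$

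The *regions* of a nonzero polynomial are the connected components of the complement of its zero set.

**Lemma 4** ([8] for (a); [3,20] for (b)) *There are constants $c_0=c_0(l)\ge1$ and $\beta=\beta(l,t)\ge 1$ such that the following hold for every integer $E\ge1$.*

(a) *For any $M$ points in $\mathbb R^l$, there is a nonzero polynomial of degree at most $E$ each of whose regions contains at most $c_0M/E^l$ of the points.*

(b) *A nonzero polynomial on $\mathbb R^l$ of degree at most $2E$ has at most $c_0E^l$ regions. At most $\beta E^{l-1}$ of them contain a zero of any given nonzero polynomial of degree at most $t$.*

## 3 A counting principle for real parameters

A nonempty finite collection $\mathcal W$ of nonempty connected open subsets of $\mathbb R^j$ is *$t$-spread* if every nonzero polynomial of degree at most $t$ has a zero in at most $|\mathcal W|/t$ of its members. For $j=0$, the collection $\{\mathbb R^0\}$ is $t$-spread for every $t$.

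Let $\mathcal K$ be a complex on $[m]$ whose members have at most $n$ elements. Suppose that a nonempty open set $\Omega(R)\subset\mathbb R^e$ is given for each $R\in\mathcal K$, and that

$$F\subset R\quad\Longrightarrow\quad\Omega(R)\subset\Omega(F).\tag{3}$$

No algebraic assumption is made on these sets. Let $\pi_j$ be the projection onto the first $j$ coordinates. For a collection $\mathcal W$ in $\mathbb R^j$, put

$$\mathcal K_q(\mathcal W):=\{R\in\mathcal K:\ |R|=q,\ \pi_j\Omega(R)\text{ meets every }W\in\mathcal W\}.$$

**Proposition 1** *Let $k\ge0$. Suppose that $\mathcal K_{k+1}(\mathcal W)$ is $c$-sparse for every $t$-spread collection $\mathcal W$ in $\mathbb R^e$. Then for every $\varepsilon>0$,*

$$|\mathcal K|\le Cm^{e+k+\varepsilon},$$

*where $C$ depends only on $n,e,k,t,c$ and $\varepsilon$.*

*Proof* We prove the following statement by descending induction on $j=e,\dots,0$.

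$(H_j)$ There are constants $t_j$ and $C_j$, depending only on $e,k,t,c,\varepsilon$, such that

$$|X|\le C_j|X|^\varepsilon|\partial X|\tag{4}$$

for every $t_j$-spread collection $\mathcal W$ in $\mathbb R^j$ and every $X\subset\mathcal K_{k+1+e-j}(\mathcal W)$.

The hypothesis gives $(H_e)$. Assume $(H_{j+1})$, and put $s=k+1+e-j$. Take $c_0$ valid in Lemma 4 for all $l\le e$, and let $\beta=\beta(j+1,t_{j+1})$. Choose an integer $E>c_0$ with

$$2c_0\beta t_{j+1}\,(c_0/E)^\varepsilon\le\tfrac12,\tag{5}$$

and set $t_j=E$. Let $\mathcal W$ be $E$-spread in $\mathbb R^j$.

*Step 1: separating members of $\mathcal W$.* Put $\Lambda=\lceil E^j/(2c_0)\rceil\le E^j$. We claim that some $W_1,\dots,W_\Lambda\in\mathcal W$ lie in distinct regions of a polynomial $G$ of degree at most $E$.

For $j=0$, take $G=1$. Otherwise, choose distinct points, one in each member of $\mathcal W$, and obtain $G$ from Lemma 4(a). At least half of the members contain no zero of $G$, and each of these lies in one region. A region contains at most $c_0|\mathcal W|/E^j$ of them. The claim follows.

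*Step 2: partitioning $X$.* We prove (4) by induction on $|X|$, with $C_j$ fixed in Step 4. Let $X\subset\mathcal K_s(\mathcal W)$ be nonempty. For $R\in X$ and $i\le\Lambda$, choose a *witness*

$$w(R,i)\in\pi_{j+1}\Omega(R)\cap(W_i\times\mathbb R).$$

These sets are nonempty and open, so we may take all coordinates of all witnesses to be algebraically independent over $\mathbb Q$.

Apply Lemma 4(a) to the $\Lambda|X|$ witnesses, obtaining a polynomial $H$. For the rest of the proof, a region means a region of $GH$ in $\mathbb R^{j+1}$. Each region contains at most

$$c_0\Lambda|X|/E^{j+1}\le c_0|X|/E\tag{6}$$

witnesses. By Step 1, witnesses with different indices $i$ never share a region.

No witness is a zero of $G$. By algebraic independence, fewer than $\binom{E+j+1}{j+1}$ witnesses are zeros of $H$. Let $X_0$ consist of the members of $X$ that have such a witness. Then $|X_0|\le B_0:=\binom{E+j+1}{j+1}$.

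*Step 3: subsets that occur in many regions.* For $F\in\partial X$, let $\mathcal C(F)$ be the collection of regions containing a witness of some $R\in X$ with $R\supset F$. Call $F$ *heavy* if

$$|\mathcal C(F)|\ge\beta t_{j+1}E^j.$$

If $F$ is heavy, then $\mathcal C(F)$ is $t_{j+1}$-spread by Lemma 4(b). Moreover, $F\in\mathcal K_{s-1}(\mathcal C(F))$ by (3).

Since $|\partial X|\le s|X|$, statement $(H_{j+1})$ shows that the heavy sets with a given value of $\mathcal C(F)$ form a $C_{j+1}(s|X|)^\varepsilon$-sparse family. There are at most $2^{c_0E^{j+1}}$ possible values of $\mathcal C(F)$. Let $X_1$ consist of the members of $X$ that contain a heavy set. Lemma 3 gives

$$|X_1|\le B_1|X|^\varepsilon|\partial X|,$$

where $B_1$ depends only on $e,k,t,c,\varepsilon$. In particular, $B_1$ does not depend on $C_j$.

*Step 4: the remaining members.* Set $C_j=2(B_0+B_1)$ and $X'=X\setminus(X_0\cup X_1)$. For a region $O$, let $X_O$ consist of the members of $X'$ with a witness in $O$. Every member of $X'$ has witnesses in exactly $\Lambda$ regions, and no member of $\partial X'$ is heavy. Therefore

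$$\sum_O|X_O|=\Lambda|X'|,\qquad \sum_O|\partial X_O|\le\beta t_{j+1}E^j|\partial X|\le 2c_0\beta t_{j+1}\Lambda|\partial X|.$$

By (6), $|X_O|\le c_0|X|/E<|X|$, so (4) holds for each $X_O$. Summing over $O$ and using (5), we obtain

$$|X'|\le\tfrac12C_j|X|^\varepsilon|\partial X|.$$

Adding the bounds for $X_0$ and $X_1$ gives (4). This proves $(H_j)$.

Since $|X|\le m^n$, statement $(H_0)$ shows that the $(e+k+1)$-sets in $\mathcal K$ form an $O(m^{n\varepsilon})$-sparse family. By Lemma 3, the same holds for every larger size. There are $O(m^{e+k})$ sets of size at most $e+k$, and each further increase in size multiplies the bound by $O(m^{n\varepsilon})$. Thus $|\mathcal K|=O(m^{e+k+n^2\varepsilon})$. Replacing $\varepsilon$ by $\varepsilon/n^2$ finishes the proof. $\square$

## 4 Sparse families of faces of a polyhedron

Fix $a_1,\dots,a_m\in\mathbb R^D$. For $b\in\mathbb R^m$, put

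$$P(b):=\{y\in\mathbb R^D:\langle a_i,y\rangle\ge b_i,\ i\in[m]\}.$$

Let $T(b)$ be the complex of sets of constraints that are simultaneously tight at some point of $P(b)$. Call $b$ *simple* if $P(b)\ne\emptyset$ and $(a_i)_{i\in F}$ is linearly independent for every $F\in T(b)$.

A set $F$ is *$k$-admissible* if $F\in T(b)$ for some simple $b$ such that all bounded faces of $P(b)$ have dimension at most $k$. Subsets of $k$-admissible sets are $k$-admissible.

**Proposition 2** *Suppose that the $a_i$ generate a pointed $D$-dimensional cone $Q$. For every simple $b$, the $k$-admissible $(k+1)$-sets in $T(b)$ form a $4^k(D+1)$-sparse family.*

The polyhedron $P(b)$ may itself have bounded faces of large dimension, and different sets may be admissible through different right-hand sides. We compare these right-hand sides through their common cone $Q$.

The *face ring* $\mathbb R[T]$ of a complex $T$ is the quotient of $\mathbb R[x_1,\dots,x_m]$ by the monomials whose supports are not in $T$. We write $x^F=\prod_{i\in F}x_i$.

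**Lemma 5** *Let $X$ be a nonempty family of $(k+1)$-sets, and let $B$ be the face ring of the complex it generates. If the quotient of $B$ by some $D+1$ linear forms vanishes in degree $k+1$, then $|X|\le4^k(D+1)|\partial X|$.*

*Proof* We have $|X|\le\dim B_{k+1}\le(D+1)\dim B_k$. Every nonzero monomial of degree $k$ is supported in a member of $\partial X$, and each member supports at most $4^k$ such monomials. $\square$

From now on in this section, $Q$ is as in Proposition 2. We recall the language of sheaves on a cone from [4,6].

Let $S$ be the ring of polynomials on $\mathbb R^D$. For a face $\sigma$ of $Q$, let $S_\sigma$ be the ring of polynomials on its span. Linear functions have degree one. A bar over a graded $S$-module denotes its quotient by the linear functions.

A *sheaf* $\mathcal F$ assigns a finitely generated graded $S_\sigma$-module $\mathcal F(\sigma)$ to each face $\sigma$, with compatible restriction maps to smaller faces. Write $\mathcal F(\partial\sigma)$ for the module of compatible families on the proper faces of $\sigma$. The sheaf is *flabby* if every map $\mathcal F(\sigma)\to\mathcal F(\partial\sigma)$ is onto. It is *pure* if, in addition, every $\mathcal F(\sigma)$ is free over $S_\sigma$. For a pure sheaf, put

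$$V_\sigma(\mathcal F):=\ker\big(\overline{\mathcal F(\sigma)}\to\overline{\mathcal F(\partial\sigma)}\big).$$

By right exactness, this space consists of the classes of elements that vanish on $\partial\sigma$.

The *minimal sheaf* $\mathcal L^\sigma$ is zero on faces not containing $\sigma$, and equals $S_\sigma$ on $\sigma$. For $\rho\supsetneq\sigma$, it is defined inductively by taking $\mathcal L^\sigma(\rho)$ to be a minimal free $S_\rho$-cover of $\mathcal L^\sigma(\partial\rho)$. It depends only on $Q$ and $\sigma$.

The next lemma is the decomposition theorem of [4,6]. We include its proof because we need the freedom to choose the maps.

**Lemma 6** (a) *Let $\mathcal F$ be flabby, and let $v\in\mathcal F(\sigma)$ be homogeneous and vanish on $\partial\sigma$. There is a homomorphism $\mathcal L^\sigma\to\mathcal F$ that raises degrees by $\deg v$ and sends $1$ to $v$.*

(b) *Let $\mathcal F$ be pure. For each $\sigma$, choose homomorphisms as in (a) whose elements $v$ represent a basis of $V_\sigma(\mathcal F)$. The direct sum of all these homomorphisms is an isomorphism onto $\mathcal F$.*

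*Proof* For (a), extend the map from $\partial\rho$ to each $\rho\supsetneq\sigma$ in turn. This is possible because $\mathcal L^\sigma(\rho)$ is free and $\mathcal F$ is flabby.

For (b), suppose that the sum is an isomorphism on the proper faces of $\rho$. Modulo linear functions, the summands with $\sigma\subsetneq\rho$ map isomorphically onto $\overline{\mathcal F(\partial\rho)}$. Those with $\sigma=\rho$ map isomorphically onto $V_\rho(\mathcal F)$. Thus the map of graded free modules at $\rho$ is an isomorphism modulo linear functions, and hence an isomorphism. $\square$

Let $b$ be simple and $T=T(b)$. The cones generated by $(a_i)_{i\in F}$, $F\in T$, form the inner normal fan of $P(b)$, which triangulates $Q$. Let $T_\sigma$ be the induced triangulation of $\sigma$. The *carrier* of $F\in T$, or of a monomial with support $F$, is the smallest face of $Q$ containing all $a_i$, $i\in F$.

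A linear function $\theta\in S$ acts on face rings as $\sum_i\theta(a_i)x_i$. For a nonzero monomial $\mu\in\mathbb R[T]$, define the sheaf

$$\mathcal J^\mu(\sigma):=\mu\,\mathbb R[T_\sigma].$$

The monomial bases show that it is flabby. They also show that the elements vanishing on $\partial\sigma$ are spanned by monomials with carrier $\sigma$. We use two further facts.

(F1) Links in a triangulated ball are Cohen–Macaulay [21, Chapter II]. Consequently, for $F\in T_\sigma$, the module $x^F\mathbb R[T_\sigma]$ is free over $S_\sigma$. It has $h_j$ generators in degree $|F|+j$, where $(h_j)$ is the $h$-vector of the link of $F$ in $T_\sigma$. In particular, $\mathcal J^{x^F}$ is pure.

(F2) The element $L=-\sum_ib_ix_i$ is a strictly convex piecewise linear function on the normal fan. By Karu's relative hard Lefschetz theorem [12], multiplication by $L^{\dim\sigma-2j}$ is an isomorphism from the degree $j$ part of $V_\sigma(\mathcal J^1)$ onto its degree $\dim\sigma-j$ part, for every integer $j\le\frac12\dim\sigma$.

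*Proof of Proposition 2* First we show that if a $k$-admissible set $F$ has carrier $\sigma$, then

$$\mathcal L^\sigma(Q)\text{ is generated over }S\text{ in degrees at most }k+|F|-\dim\sigma.\tag{7}$$

Take a right-hand side $b_F$ that makes $F$ admissible, and form the pure sheaf $\mathcal J=\mathcal J^{x^F}$ for $T(b_F)$.

The link of $F$ in $T(b_F)$ is the normal complex of the face of $P(b_F)$ on which $F$ is tight. Order the vertices of this face by a generic linear function given by a vector in $\mathrm{int}(Q)$. This is a shelling of the link, and $h_j$ counts the vertices with $j$ descending edges. These edges span a bounded face of dimension $j$. Hence $h_j=0$ for $j>k$. By (F1), $\mathcal J(Q)$ is generated in degrees at most $|F|+k$.

On the other hand, the link of $F$ in $T(b_F)_\sigma$ is a complete simplicial fan of dimension $\dim\sigma-|F|$, so its top $h$-number is $1$. Since $\mathcal J(\partial\sigma)=0$, it follows that $V_\sigma(\mathcal J)$ is nonzero in degree $\dim\sigma$. By Lemma 6, $\mathcal L^\sigma(Q)$, with degrees raised by $\dim\sigma$, is a direct summand of $\mathcal J(Q)$. This proves (7).

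Now let $T=T(b)$. By (F2), each $V_\sigma(\mathcal J^1)$ has a basis represented by elements $L^p\mu$, where $p\ge0$ and $\mu$ is a monomial with carrier $\sigma$ satisfying

$$2\deg\mu\le\dim\sigma.\tag{8}$$

For each such element, Lemma 6(a) gives a map $\mathcal L^\sigma\to\mathcal J^\mu\subset\mathcal J^1$ with $1\mapsto\mu$. Multiply this map by $L^p$ and apply Lemma 6(b). We find that $\mathbb R[T]$ is generated over $S$ by elements

$$L^pv,\qquad v\in\mu\,\mathbb R[T],\qquad \deg v=\deg\mu+i,$$

where $i$ is the degree of a minimal generator of $\mathcal L^\sigma(Q)$.

Let $X$ be a nonempty family of $k$-admissible $(k+1)$-sets in $T$. Let $B$ be the face ring of the complex it generates, which is a quotient of $\mathbb R[T]$. The elements above span $\overline B/L\overline B$. Such an element can be nonzero there only if $p=0$ and the support $F$ of $\mu$ lies in a member of $X$. Then $F$ is $k$-admissible, and (7) and (8) give

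$$\deg v\le\deg\mu+k+|F|-\dim\sigma\le k+2\deg\mu-\dim\sigma\le k.$$

Thus $\overline B/L\overline B$ vanishes in degree $k+1$, and Lemma 5 applies. $\square$

## 5 The size of the minimal recession-compatible subset

The following proposition connects the two preceding sections.

**Proposition 3** *Let (1) be a nondegenerate system of the form (2), not necessarily convex, and let $\mathcal K$ be its complex of active sets. Let $0\le k\le n$. Suppose that for every simple $b$, the $(k+1)$-sets in $\mathcal K\cap T(b)$ form a $c$-sparse family. Then $A$ has at most $Cm^{e+k+\varepsilon}$ cells, where $C$ depends only on $n,\delta,c$ and $\varepsilon$.*

*Proof* Let $\nu:\mathbb R^e\to\mathbb R^N$ list the nonconstant monomials of degree at most $\delta$. Write $f_i=\hat f_i\circ\nu$ with $\hat f_i$ affine, and put

$$\hat g_i(z,y)=\hat f_i(z)-\langle a_i,y\rangle .$$

For each minimal linearly dependent subfamily of $(a_i)$, fix a nonzero $\lambda\in\mathbb R^m$ supported on it with $\sum_i\lambda_ia_i=0$. Call these finitely many vectors *circuit vectors*.

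By Lemma 2(b), we may change the constant terms slightly while keeping every member of $\mathcal K$ active. We choose the change so that

$$\text{for every }z,\text{ the circuit vectors orthogonal to }\hat f(z)\text{ span a space of dimension at most }N.\tag{9}$$

Almost every change has this property, because $N+1$ independent circuit vectors impose $N+1$ affine equations on $z\in\mathbb R^N$ whose constant terms vary independently. The symbol $\mathcal K$ continues to denote the original complex.

For $X\subset\mathcal K$, consider the linear system in the unknowns $z$ and $(y_R)_{R\in X}$:

$$\hat g_i(z,y_R)\le\tau\quad(i\in[m]),\qquad \hat g_i(z,y_R)\ge-\tau\quad(i\in R).\tag{10}$$

The values of $\tau$ for which it is solvable form a closed set, being a projection of a polyhedron. There are finitely many $X$. We can therefore fix $\tau>0$ such that, for every $X$, solvability at $\tau$ implies solvability at $0$. Define

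$$\Omega(R):=\{u:\ \exists y\text{ with }g_i(u,y)<\tau\ (i\in[m]),\ g_i(u,y)>-\tau\ (i\in R)\}.$$

These sets are open and nonempty, and they satisfy (3).

Let $\mathcal W$ be $t$-spread in $\mathbb R^e$, where $t=\max\{\delta,N+2\}$. Put $X=\mathcal K_{k+1}(\mathcal W)$, and assume that $X$ is nonempty. By Proposition 1 and Lemma 2(c), it suffices to show that $X$ is $(c+N(D+1))$-sparse.

Choose $u_W\in W$ for each $W\in\mathcal W$. By the centerpoint theorem [16, Section 1.4], there is a point $z$ such that every closed halfspace containing $z$ contains $\nu(u_W)$ for at least $|\mathcal W|/(N+1)$ members $W$. We claim that

$$z\in\mathrm{conv}\{\nu(v_W):W\in\mathcal W\}\quad\text{for every choice of }v_W\in W.\tag{11}$$

Otherwise, some affine function $\ell$ is positive at $z$ and negative at every $\nu(v_W)$. Then $\ell\circ\nu$ changes sign on at least $|\mathcal W|/(N+1)$ members of $\mathcal W$. This is impossible, since $\mathcal W$ is $t$-spread.

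For each $R\in X$, apply (11) with $v_W\in W\cap\Omega(R)$, and take the same convex combination of the corresponding vectors $y$. This solves (10), with a single $z$ for all $R$. Hence (10) also has a solution at $\tau=0$, say with first component $z'$. In other words,

$$X\subset T(b),\qquad b:=\hat f(z').$$

By (9), the circuit vectors orthogonal to $b$ are all supported in one set $Z$ with $|Z|\le N(D+1)$. Decrease the coordinates $b_i$, $i\in Z$, by small generic amounts. The resulting vector $b'$ is orthogonal to no circuit vector, and $P(b')\supset P(b)$. Thus $b'$ is simple.

The members of $X$ disjoint from $Z$ belong to $\mathcal K\cap T(b')$, so they form a $c$-sparse family. Those meeting $Z$ form a $|Z|$-sparse family. This gives the required bound. $\square$

We can now prove the main result.

**Theorem 1** *Let $g_1,\dots,g_m$ be convex polynomials of degree at most $\delta$ on $\mathbb R^n$. Suppose that (1) is nondegenerate and that $A$ is nonempty and contains no line. Let $d=\dim A_p$. For every $\varepsilon>0$, the number of cells of $A$, and hence of $A_p$, is at most*

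$$C\,m^{d+\varepsilon},$$

*where $C$ depends only on $n$, $\delta$ and $\varepsilon$.*

*Proof* Use the coordinates of Lemma 1, so that the section of $A$ at $u$ is $P(f(u))$. Put $k=d-e$. We show that $k\ge0$, and that every $F\in\mathcal K$ with $(a_i)_{i\in F}$ linearly independent is $k$-admissible.

Let $F=I(u_0,y_0)$ be such a set; the empty set is one. By independence, for $u$ in a neighbourhood $U$ of $u_0$ the equations $g_i(u,y)=0$, $i\in F$, have a solution close to $y_0$. The other inequalities remain strict, so $F\in T(f(u))$. The section is then a nonempty pointed polyhedron, and its vertices lie in $A_p$. Hence the projection of $A_p$ contains $U$, which gives $d\ge e$.

Suppose that $f(u)$ is not simple for some $u\in U$. Then the support of a circuit vector $\lambda$ is active at a point of $A$, and $u$ is a zero of

$$\sum_i\lambda_if_i=\sum_i\lambda_ig_i.$$

By nondegeneracy, this polynomial is not identically zero. Thus $f(u)$ is simple for almost every $u\in U$.

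By the dimension formula for semialgebraic maps, the section of $A_p$ at almost every $u$ has dimension at most $k$. By Lemma 1, the bounded faces of $P(f(u))$ then have dimension at most $k$. Hence $F$ is $k$-admissible.

In particular, for every simple $b$, all members of $\mathcal K\cap T(b)$ are $k$-admissible. Propositions 2 and 3 give the bound with exponent $e+k+\varepsilon=d+\varepsilon$. $\square$

**Theorem 2** *Let (1) be a nondegenerate system of the form (2), where $u\in\mathbb R^e$, $y\in\mathbb R^D$, and the $f_i$ are arbitrary polynomials of degree at most $\delta$. For every $\varepsilon>0$, the set $A$ has at most $Cm^{e+\lfloor D/2\rfloor+\varepsilon}$ cells, where $C$ depends only on $e,D,\delta$ and $\varepsilon$.*

*Proof* We verify the hypothesis of Proposition 3 with $k=\lfloor D/2\rfloor$. It is trivial for $D=0$. Otherwise, let $b$ be simple, and intersect $P(b)$ with a large simplex in general position. This exhibits $T(b)$ as a subcomplex of the boundary of a simplicial $D$-polytope, the dual of the intersection.

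By Stanley's theorem [22], the face ring of that boundary, modulo suitable $D+1$ linear forms, vanishes in degrees greater than $D/2$. The same holds for every subcomplex, so Lemma 5 applies. $\square$

The following examples show the extent to which these results are sharp.

*Example 1* Let $1\le d<n$. For $u\in\mathbb R^d$, consider

$$y_1\ge2\|u\|^2-(u_l-i)^2,\qquad l\in[d],\ i\in[M],$$

together with $y_2,\dots,y_{n-d}\ge0$. The set $A_p$ is a graph over $\mathbb R^d$. Its points over $u=(i_1+\frac14,\dots,i_d+\frac14)$, $i_l\in[M]$, have $M^d$ distinct active sets, each with independent gradients. These survive a small generic change of the constants, which makes the system nondegenerate. Thus the exponent $d$ in Theorem 1 cannot be lowered.

For Theorem 2, take the product of the system $(u_l-i)^2\ge\frac1{16}$, $l\in[e]$, $i\in[M]$, with $\lfloor D/2\rfloor$ polygons having $M$ sides each. This shows that its exponent is optimal too.

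*Example 2* Shor constructed $m$ univariate quartics whose envelope has $\Omega(m\alpha(m))$ pieces, where $\alpha$ is the inverse Ackermann function; see [2]. Adding a large multiple of $(1+u^2)^2$ to all of them makes them strictly convex. After a small generic change of the constants, the intersection of their epigraphs shows that Theorem 1 fails for $\varepsilon=0$, already with $d=1$.

*Example 3* Nondegeneracy cannot be omitted from Theorem 1. Put $\phi(v)=v^2-2v^4$ and $\psi(u)=\max_{i\in\mathbb Z}\phi(u-i)$. The function $\phi$ is even, decreases on $[\frac12,\infty)$, and satisfies $\phi(v)-\phi(1-v)=(1-2v)^3$. Hence the maximum is attained exactly at the integers nearest to $u$. The function $\psi$ is $1$-periodic and differentiable, and $\psi'$ vanishes only on $\frac12\mathbb Z$.

For $j\in[M]$, let $c_j$ be the minimum of $\psi(u)+j\psi(u-\frac18)$. Different values of $j$ have no common minimizer, because $\psi'(u)$ and $\psi'(u-\frac18)$ have no common zero. With $h$ a large multiple of $(1+u^2)^2$, the following system in $\mathbb R^3$ is convex:

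$$\begin{aligned}
&0\le u\le M,\\
&y_1\ge h(u)+\phi(u-i),\quad y_2\ge h(u)+\phi(u-\tfrac18-i)&&(0\le i\le M),\\
&y_1+jy_2\ge(1+j)h(u)+c_j&&(j\in[M]).
\end{aligned}$$

The last inequalities follow from the others, and $A_p$ is the curve $y_1=h(u)+\psi(u)$, $y_2=h(u)+\psi(u-\frac18)$. The $j$th of the last inequalities is active in each of the $M$ periods, and no two of them are active together. Thus $3M+4$ inequalities produce at least $M^2$ active sets on a one-dimensional set $A_p$.

## 6 Applications to envelopes and error bound analysis

Let $\mathcal G_1,\dots,\mathcal G_r$ be families of functions on $\mathbb R^e$, with $m$ functions in total. The *pattern* of $u$ is the set of functions that attain the minimum of their own family at $u$. The *overlay* is the subdivision of $\mathbb R^e$ by patterns. A point is a *vertex* if it is an isolated solution of the equations $f=f'$, where $f$ and $f'$ range over the members of its pattern that belong to a common family.

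**Theorem 3** *Suppose that the functions are continuous on $\mathbb R^e$, and that each graph is a Boolean combination of at most $\delta$ polynomial inequalities of degree at most $\delta$. Suppose that at most $\kappa$ functions of any one family share a value at any point. Then for every $\varepsilon>0$, the overlay has at most $Cm^{e+\varepsilon}$ patterns and vertices, where $C$ depends only on $e,r,\delta,\kappa$ and $\varepsilon$.*

*Proof* Let $\mathcal K$ consist of all subsets of patterns. Its members have at most $r\kappa$ elements. Take an open ball $B$ in which every pattern occurs. By compactness, there is $\tau>0$ such that no $\kappa+1$ functions of one family are pairwise within $\tau$ at a point of $B$. Put

$$\Omega(R):=\{u\in B: f(u)<f'(u)+\tau\text{ for all }f\in R\text{ and all }f'\text{ in the family of }f\}.$$

These sets are open and nonempty, and they satisfy (3).

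Let $\mathcal W$ be $t$-spread, and suppose that $\kappa+1$ functions of one family belong to $\mathcal K_1(\mathcal W)$. Each set $\{f<f'+\tau\}$ formed from these functions meets every member of $\mathcal W$. By quantifier elimination, these sets are described by the signs of boundedly many nonzero polynomials of bounded degree.

If $t$ is large in terms of $e,\delta,\kappa$, then some $W\in\mathcal W$ contains no zero of the product of these polynomials. Being connected, $W$ lies in all the sets $\{f<f'+\tau\}$. Since $W$ meets $B$, this contradicts the choice of $\tau$.

Hence $\mathcal K_1(\mathcal W)$ is $r\kappa$-sparse, and Proposition 1 with $k=0$ bounds the number of patterns. The equations of a pattern define a semialgebraic set of bounded complexity, so each pattern has boundedly many vertices. $\square$

We return to the convex system (1). Let $\mathcal P$ be the family of nonempty active sets that occur on $A_p$. For $I\in\mathcal P$, put $A_I=\{x:g_i(x)\le0,\ i\in I\}$ and

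$$\gamma_I:=\sup_{x\in A_p,\ I(x)=I}\ \frac1{\mathrm{dist}\big(0,\mathrm{conv}\{\nabla g_i(x):i\in I\}\big)}.$$

Formulas for error bound constants in terms of active gradients are classical; see [13]. Their restriction to $A_p$ follows the idea of [10, Theorem 4]. The new information in the next statement is the number of subsystems needed.

**Theorem 4** *Under the assumptions of Theorem 1, the family $\mathcal P$ consists of $O(m^{d+\varepsilon})$ subsystems of at most $n$ inequalities each, and*

$$\mathrm{dist}(x,A)=\max_{I\in\mathcal P}\mathrm{dist}(x,A_I)\quad\text{for all }x\in\mathbb R^n.$$

*The least $\gamma\in(0,\infty]$ such that $\mathrm{dist}(x,A)\le\gamma\max_ig_i(x)$ for all $x\notin A$ is $\max_{I\in\mathcal P}\gamma_I$.*

*Proof* The count follows from Theorem 1 and Lemma 2(a). Let $x\notin A$ have projection $\bar x$ onto $A$. By nondegeneracy, $x-\bar x$ is a positive multiple of some $v\in\mathrm{conv}\{\nabla g_i(\bar x):i\in I(\bar x)\}$.

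Write $\bar x=x'+w$ with $x'\in A_p$ and $w\in A_\infty$. By (2), $I(\bar x)\subset I:=I(x')$, and the gradients at $\bar x$ and $x'$ agree. Hence $\bar x$ is also the projection of $x$ onto $A_I$, which gives the distance formula. Convexity yields

$$\max_ig_i(x)\ge\langle v,x-\bar x\rangle=\|v\|\,\mathrm{dist}(x,A),$$

and $1/\|v\|\le\gamma_I$.

Conversely, let $x'\in A_p$ have active set $I\in\mathcal P$, and let $v\in\mathrm{conv}\{\nabla g_i(x'):i\in I\}$. Choose $h$ with $\langle\nabla g_i(x'),h\rangle=1$ for all $i\in I$. As $t\downarrow0$, we have $\max_ig_i(x'+th)=t+o(t)$. Since $v$ is normal to $A$ at $x'$, we also have $\mathrm{dist}(x'+th,A)\ge t/\|v\|$. Thus $\gamma\ge1/\|v\|$. $\square$

Two questions are left open. The constant in Theorem 1 depends on $n$, whereas the polyhedral bound in [7] does not. We do not know whether this dependence can be removed when only the cells of $A_p$ are counted. Also, convexity enters the proof of Theorem 1 through the form (2), which general convex semialgebraic constraints do not have. It would be of interest to decide whether the theorem holds for nondegenerate second-order cone constraints.
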